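# A Cavity Formula for Randomly Permuted Convex Lipschitz Functions, and Robust Normalization in the Two-Way Semi-Linear Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** In the two-way semi-linear model (TW-SLM), each microarray has its own normalization curve, and the arrays are linked through the $J$ genes they share. Huang, Wang and Zhang analyzed least squares in this model and asked how least absolute deviation (LAD) and Huber estimators behave. We approach this question through a general theorem. Take a fixed number of convex functions of $J$ variables, with bounded Lipschitz constants in each variable. Permute the arguments of each at random, and minimize their sum plus a ridge term. We prove that the minimum and the law of the minimizer are given asymptotically by cavity equations, in which each function faces independent random penalties on its coordinates. The error bound is logarithmic and uniform over the functions. No sparsity, Gaussianity, rotation invariance or smoothness is assumed. The permutations may be confined to $o(J)$ strata and may depart from uniformity by $o(J)$ in relative entropy. For ridge-penalized LAD and Huber estimators in the TW-SLM, with a fixed number of arrays and bounded gene effects, this determines the asymptotic distribution in mean square over genes. The normalization spaces may have any dimension, the errors need no moments, and the arrays may be dependent. On bounded parameter sets we remove the ridge term for the minimum, and also for the estimator when the loss is strictly convex, the responses are tight and the information operator has a bounded inverse.

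**KEY WORDS:** cavity method; convex optimization; exchangeability; high-dimensional data; M-estimation; microarray; random permutation.

## 1. Introduction

Log-ratios from a cDNA microarray carry a bias that depends on intensity and changes from slide to slide. Huang, Wang and Zhang (2005), hereafter HWZ, proposed estimating these biases jointly with the gene effects. Their theory allows the number $n$ of arrays to stay fixed while the number $J$ of genes grows. It rests on the observation that, for independent arrays with exchangeable intensities, the smoothing matrices are randomly permuted relative to one another. Related least squares results are in Huang and Zhang (2005) and Fan, Peng and Huang (2005).

Microarray data contain outliers, and HWZ close by asking about the computation and properties of LAD and Huber estimators. Wang et al. (2005) and Ma et al. (2006) developed robust procedures of this kind. The arguments of HWZ do not carry over to them. They use the linearity of least squares, and they require normalization spaces of dimension $o(J^{1/2})$, so that different arrays interact only weakly. When the dimension is proportional to $J$, errors of normalization pass between arrays through the estimated gene effects and affect the answer at first order.

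The random relabeling survives a change of loss. After its curve is profiled out, each array contributes a convex function of the gene effects, and the estimator minimizes a sum of randomly permuted convex functions. We characterize the solution of this problem for all convex functions with bounded Lipschitz constants in each coordinate, in the presence of a ridge term. Each function experiences the others as independent random penalties, one per coordinate, whose laws solve a fixed-point equation. Results of this form are known for sparse random graphs, for Gaussian and similarly delocalized designs, and for spectra of permuted matrices. To our knowledge, none applies to general convex functions. Section 4.4 gives the comparison.

Section 2 defines the estimators and reduces them to the general problem. Section 3 introduces the cavity equations and an algorithm. Section 4 states the results, and Section 5 discusses their limits. Proofs are in the Appendix.

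## 2. Robust estimation in the TW-SLM

For a $J\times d$ matrix $u$ with rows $u_j$, let $\|u\|$, $\|u\|_1$ and $\|u\|_\infty$ be the entrywise Euclidean, sum and maximum norms. For a permutation $\pi$, the matrix $u\circ\pi$ has rows $u_{\pi(l)}$. Relative entropy is written KL.

**2.1. The estimator** The TW-SLM is
$$y_{ij}=f_i(x_{ij})+z_i'\beta_j+\varepsilon_{ij},\qquad i\le n,\ j\le J,$$
with intensities $x_{ij}$, normalization curves $f_i$, array covariates $z_i\in\mathbb R^d$ and gene effects $\beta_j\in\mathbb R^d$. For $b\in\mathbb R^{J\times d}$ and vectors $\phi_i\in\mathbb R^J$ of fitted curve values, put
$$D(b,\phi)=\sum_{i=1}^n\Big\{\sum_{j=1}^J\rho(y_{ij}-\phi_{ij}-z_i'b_j)+P_i(\phi_i)\Big\}+P_0(b)+\frac\lambda2\|b\|^2. \tag{1}$$
The estimator $\widehat\beta$ minimizes $\inf_\phi D(b,\phi)$.

The loss $\rho\ge0$ is convex and Lipschitz, as are the LAD, quantile and Huber losses. Each $P_i:\mathbb R^J\to[0,\infty]$, $i\ge1$, is a closed proper convex function, built from the intensities of array $i$ without reference to gene labels. It may restrict $\phi_i$ to a spline space, impose monotonicity, or penalize roughness. The convex penalty $P_0$ may be zero or, for instance, a lasso penalty. Taking $\lambda>0$ makes $\widehat\beta$ unique, which an unpenalized LAD estimate need not be.

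**2.2. Reduction to permuted convex functions** Partition the genes into nonempty strata $I_1,\dots,I_G$, and let $c(j)$ be the stratum of $j$. The partition is used only in the analysis. It may depend on the data or on latent variables, and $G=1$ is the basic case.

Call $(x_{ij},\varepsilon_{ij})$ a spot. Let $\mathcal D$ consist of the partition and of the unordered collection of spots in each array and stratum. List the spots of array $i$ in stratum $c$ lexicographically as $(x^\circ_{il},\varepsilon^\circ_{il})$, $l\in I_c$. Let $\pi_i(l)$ be the gene carrying spot $l$, with ties broken at random. Writing $P_i^\circ$ for $P_i$ in this order, define
$$\Phi_i(v)=\inf_\phi\Big\{\sum_l\rho\big(f_i(x^\circ_{il})+\varepsilon^\circ_{il}-\phi_l-z_i'v_l\big)+P_i^\circ(\phi)\Big\},\qquad 1\le i\le n, \tag{2}$$
and $\Phi_0(v)=P_0(\beta+v)+\lambda\langle\beta,v\rangle+\lambda\|\beta\|^2/2$. These functions are convex, and they are nonrandom given $\mathcal D$. Moreover,
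$$\inf_\phi D(\beta+u,\phi)=\Phi_0(u)+\sum_{i=1}^n\Phi_i(u\circ\pi_i)+\frac\lambda2\|u\|^2. \tag{3}$$

This leads to the general problem of minimizing
$$H(u)=\sum_{i=1}^n\Phi_i(u\circ\pi_i)+\frac\lambda2\|u\|^2,\qquad \lambda>0. \tag{4}$$
Here $\pi_1,\dots,\pi_n$ are random permutations preserving each stratum, and the $\Phi_i$ are any nonrandom convex functions on $\mathbb R^{J\times d}$ with
$$|\Phi_i(u)-\Phi_i(v)|\le L\|u-v\|_1. \tag{5}$$
Set $R=nL/\lambda$ and $\kappa=d\lambda R^2=dnLR$. By (5), the minimizer $\widehat u$ of $H$ satisfies $\|\widehat u\|_\infty\le R$.

Let $\mathbb U$ be the law of $n$ independent uniform stratum-preserving permutations. We measure the amount of randomness by
$$N=J\big/\max\big\{G,\ \mathrm{KL}\big(\mathrm{Law}(\pi_1,\dots,\pi_n)\,\|\,\mathbb U\big)\big\}. \tag{6}$$
For independent uniform permutations of all $J$ indices, $N=J$.

## 3. The cavity equations

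**3.1. One array at a time** Let $\mathcal H$ be the set of convex functions $h$ on $\mathbb R^d$ with $h(0)=0$ and $|h(t)-h(t')|\le L\|t-t'\|_1$. It is compact and metrizable under locally uniform convergence. Let $\nu=(\nu_{ic})_{i\le n,\,c\le G}$ be probability measures on $\mathcal H$, and draw $h_{kl}\sim\nu_{k,c(l)}$ independently. The single-array problem for array $i$ is to minimize
$$H_i(v)=\Phi_i(v)+\sum_{l=1}^J p_{il}(v_l),\qquad p_{il}(t)=\frac\lambda2\|t\|^2+\sum_{k\ne i}h_{kl}(t). \tag{7}$$
Denote its minimizer by $v^{(i)}$. The *effective loss* of array $i$ at position $j$ is
$$\widetilde h_{ij}(t)=\min_{v:\,v_j=t}\Big\{\Phi_i(v)+\sum_{l\ne j}p_{il}(v_l)\Big\}-\text{constant},$$
where the constant makes $\widetilde h_{ij}(0)=0$. It belongs to $\mathcal H$ and involves only the $h_{kl}$ with $l\ne j$. The *cavity equations* are
$$\nu_{ic}=\frac1{|I_c|}\sum_{j\in I_c}\mathrm{Law}(\widetilde h_{ij}),\qquad i\le n,\ c\le G. \tag{8}$$

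To describe a typical gene, choose $c$ with probability $|I_c|/J$. Then draw $\mathbf h=(h_1,\dots,h_n)$ with independent components $h_k\sim\nu_{kc}$, and put
$$U=U(\mathbf h)=\arg\min_t\Big\{\frac\lambda2\|t\|^2+\sum_{k=1}^nh_k(t)\Big\}.$$
The Bethe value of $\nu$ is
$$\mathcal B(\nu)=\frac1J\sum_{i=1}^nE\min H_i-(n-1)\,E\Big\{\frac\lambda2\|U\|^2+\sum_kh_k(U)\Big\}. \tag{9}$$
A solution of (8) is *optimal* if it has the smallest Bethe value among all solutions. We write $\mathcal B^*$ for that value. No permutation appears in (7)–(9).

**Example 1.** If the curve of array $i$ is known, its effective loss is the original loss $\rho(\varepsilon^\circ_{ij}-z_i't)$, up to a constant. Suppose instead that the curve is fitted by a step function, and put $y^\circ_l=f_i(x^\circ_{il})+\varepsilon^\circ_{il}$. Then, up to a constant,
$$\widetilde h_{ij}(t)=\min_a\Big\{\rho(y^\circ_j-a-z_i't)+\sum_{l}\min_{v}\big[\rho(y^\circ_l-a-z_i'v)+p_{il}(v)\big]\Big\},$$
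where $l$ ranges over the other spots in the bin of $j$. For global bases or shape constraints, $\widetilde h_{ij}$ can depend on every other spot.

**3.2. Computation** The Gauss–Seidel algorithm can stall for the LAD loss (Example 2 below). We use dual averaging (Nesterov 2009; Bach 2015), with subgradients rounded to one bit by error feedback (Seide et al. 2014). The rounding is essential to our proof, because it limits what the iterates reveal about the permutations.

Fix a rule $\partial\Phi_i$ that selects a subgradient. Put $W_s=s(s+1)/2$ and $\gamma_i^0=\bar g_i^0=0$. For sweeps $s=1,\dots,M$:

*Step 1.* Set $u^s=-\lambda^{-1}\sum_i\gamma_i^{s-1}$.

*Step 2.* For each $i$, define $g_i^s$ by $g_i^s\circ\pi_i=\partial\Phi_i(u^s\circ\pi_i)$, and set $W_s\bar g_i^s=W_{s-1}\bar g_i^{s-1}+sg_i^s$.

*Step 3.* Let $\sigma_i^s$ be the matrix of signs of $W_s\bar g_i^s-W_{s-1}\gamma_i^{s-1}$, with $\mathrm{sgn}\,0=1$. Set $W_s\gamma_i^s=W_{s-1}\gamma_i^{s-1}+sL\sigma_i^s$.

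The outputs are $\bar u=W_M^{-1}\sum_ssu^s$, $\gamma_i=\gamma_i^M$ and $\zeta=-\lambda^{-1}\sum_i\gamma_i$. Define the dual value
$$V=-\sum_i\Phi_i^*(\gamma_i\circ\pi_i)-\frac\lambda2\|\zeta\|^2,\qquad \Phi_i^*(g)=\max_{\|v\|_\infty\le R}\{\langle g,v\rangle-\Phi_i(v)\}.$$

**Proposition 1.** *For convex $\Phi_i$ satisfying (5) and all permutations,*
$$V+\frac\lambda2\|\widehat u-\zeta\|^2\le\min H\le H(\bar u)\le V+\frac{28\kappa J}{M+1}.$$

In the TW-SLM, a sweep requires one robust curve fit per array. The number of sweeps needed for a given accuracy per gene does not depend on $J$.

## 4. Theoretical results

Theorem 1 concerns the general problem (4) and is nonasymptotic. Its applications to the TW-SLM take $J\to\infty$ with $n$ and $d$ fixed, under two conditions.

**Condition I:** *The strata can be chosen so that $N\to\infty$ in probability, where (6) is computed from the conditional law of the permutations given $\mathcal D$.*

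**Condition II:** *The loss $\rho\ge 0$ is a fixed convex Lipschitz function. The $z_i$, the $\beta_j$ and the $\|\cdot\|_1$-Lipschitz constant of $P_0$ are bounded uniformly in $J$.*

Neither condition restricts the dimension of the normalization spaces, the smoothness of the curves, or the tails or skewness of the errors. Unlike the exchangeability condition of HWZ, Condition I involves the errors as well as the intensities. On the other hand, it allows dependent arrays.

**Proposition 2.** *Condition I holds in each of the following cases.*

(i) *The arrays are independent, and the spots of each array are exchangeable within $o(J)$ fixed strata.*

(ii) *The vectors $\big((x_{ij},\varepsilon_{ij}),\,i\le n\big)$ are i.i.d. over $j$, with a fixed law that has finite relative entropy with respect to the product of its $n$ marginals.*

Case (ii) includes nondegenerate jointly normal intensities, however strongly correlated across arrays, together with independent Cauchy errors.

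**4.1. The cavity formula** Let $\widehat F_c$ be the empirical distribution of $\{\widehat u_j:j\in I_c\}$, and let $F_c$ be the law of $U$ given $c$. Write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 1.** *Let $\Phi_1,\dots,\Phi_n$ be convex and satisfy (5), let $\lambda>0$, and suppose $\log N\ge6nd$. Put $\epsilon=Cnd/\log N$, where $C$ is a universal constant. The cavity equations have an optimal solution, and every optimal solution has the following properties.*

(i) $E\,\big|J^{-1}\min H-\mathcal B^*\big|\le\kappa\epsilon$.

(ii) *For each $i$, there is a coupling with $J^{-1}E\|\widehat u\circ\pi_i-v^{(i)}\|^2\le dR^2\epsilon$.*

(iii) $\sum_c(|I_c|/J)\,E\,\mathcal W_2^2(\widehat F_c,F_c)\le dR^2\epsilon$.

*If all but at most one of the $\Phi_i$ are differentiable, every solution of (8) is optimal.*

Part (ii) describes the whole minimizer as seen from any one array. Part (iii) says that a typical coordinate minimizes a sum of $n$ independent effective losses and the ridge term. The next two examples explain the hypotheses. In Examples 2–4, $d=1$.

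**Example 2.** The choice among solutions matters for LAD. Take $G=1$, $J$ even, three copies of $\sum_l|u_{2l-1}-u_{2l}|$, and a fourth function $\sum_ju_j$. Up to a constant, this is (3) for three noiseless arrays with $f_i=0$, two spots per bin and $\beta_j=1/\lambda$. Since
$$\min_v\{|t-v|+2|v|+v+\lambda v^2/2\}=|t|,$$
the nonrandom effective losses $|t|,|t|,|t|,t$ solve (8). They give $U=0$ and $\mathcal B=0$, and the Gauss–Seidel algorithm also stalls at $u=0$. The true minimum per gene is $-1/(2\lambda)$.

**Example 3.** The strata must be large on average. Let them all have the same even size $N$. Let $\Phi_1(u)=\langle a,u\rangle$, where $a$ is a sign vector balanced in each stratum. Let $\Phi_2$ be the $\|\cdot\|_1$ distance to the vectors that are constant on strata. Then $\min H=0$. In (7), however, $\Phi_2$ faces linear terms with independent signs, and $\mathcal B^*=J^{-1}E\min H_2\le-1/(2\lambda N)$.

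Condition (5) cannot be weakened to a Euclidean Lipschitz constant $J^{1/2}$ either. Take $\Phi_1=J^{1/2}u_1$ and $\Phi_2=(J\sum_{j\le J/2}u_j^2)^{1/2}$, with $J$ even and uniform permutations. Then $J^{-1}\min H$ equals $0$ or $-1/(2\lambda)$, each with probability $1/2$.

**Example 4.** Let $C_1,\dots,C_n$ be any nonempty convex subsets of $[-1,1]^J$, and let $\Phi_i$ be the $\|\cdot\|_1$ distance to $C_i$. The quantity $J^{-1}\min_u\sum_i\Phi_i(u\circ\pi_i)$ measures how far the permuted sets are from having a common point. The minimum is attained in the cube, so the ridge term changes this quantity by at most $\lambda/2$. For fixed $n$ and $\lambda=(\log N)^{-1/2}$, it therefore equals $\mathcal B^*$ up to a mean error of order $(\log N)^{-1/2}$.

**4.2. Distribution of the gene effects and normalization curves** Given $\mathcal D$, let $\nu$ be an optimal solution of the cavity equations for the $n+1$ functions $\Phi_0,\dots,\Phi_n$ in (3). Draw $h_{ij}\sim\nu_{i,c(j)}$ independently, and define
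$$\beta^*=\arg\min_b\Big\{\sum_{j=1}^J\sum_{i=1}^nh_{ij}(b_j-\beta_j)+P_0(b)+\frac\lambda2\|b\|^2\Big\}. \tag{10}$$

**Theorem 2.** *Suppose Conditions I and II hold and $\lambda>0$ is fixed. Then $J^{-1}\inf D-\mathcal B^*\to0$ in probability, and under a suitable coupling*
$$J^{-1}E\big[\|\widehat\beta-\beta^*\|^2\,\big|\,\mathcal D\big]=O_P(1/\log N).$$
*Suppose in addition that $P_i(\phi)-\mu\|\phi\|^2/2$ is convex for some $i\ge1$ and fixed $\mu>0$. Let $\widehat\phi_i$ be the fitted curve in (1), and let $\phi_i^*$ attain the infimum in (2) at $v=v^{(i)}$. Then, under a suitable coupling, $J^{-1}E[\|\widehat\phi_i\circ\pi_i-\phi_i^*\|^2\mid\mathcal D]\to0$ in probability.*

When $P_0$ is a sum over genes, the rows of $\beta^*$ are independent given $\mathcal D$. The estimator then behaves as if each gene were analyzed separately, from $n$ independent observations. Joint normalization acts only by replacing $\rho$ with the effective losses. For Huber's loss, $\Phi_1,\dots,\Phi_n$ are differentiable, so any solution of (8) may be used.

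**4.3. Estimators without a ridge term** Let $S_i\subset\mathbb R^J$ be linear spaces of any dimension that contain the constants and are built from the intensities as in Section 2.1. Let $Q_i$ be the orthogonal projection onto $S_i$. For a fixed $C_0$, let $(\widetilde\beta,\widetilde\phi)$ attain
$$\widetilde D=\min\Big\{\sum_{i,j}\rho(y_{ij}-\phi_{ij}-z_i'b_j):\ \|b\|_\infty\le C_0,\ \phi_i\in S_i,\ \|\phi_i\|_\infty\le C_0\Big\}.$$
We compute $\mathcal B^*$ and $\beta^*$ from (1) with the following choices. The penalty $P_i$ is zero on the constraint set of $\phi_i$ and infinite elsewhere. The penalty $P_0$ is $1+\mathrm{Lip}(\rho)\sum_i\|z_i\|_\infty$ times the $\|\cdot\|_1$ distance to the cube $\{\|b\|_\infty\le C_0\}$. Finally, $\lambda=(\log N)^{-1/4}$.

**Theorem 3.** *Suppose Conditions I and II hold.*

(i) *$J^{-1}\widetilde D-\mathcal B^*\to0$ in probability.*

(ii) *Suppose also that $\rho$ is strictly convex and the $y_{ij}$ are uniformly tight. Assume that the smallest eigenvalue of $n^{-1}\sum_i(I_J-Q_i)\otimes z_iz_i'$ on $\{b:\sum_jb_j=0\}$ is bounded away from zero in probability. Then, under a suitable coupling,*
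$$J^{-1}\min_{a\in\mathbb R^d}\sum_j\|\widetilde\beta_j-\beta_j^*-a\|^2\to0\quad\text{in probability.}$$

The operator in (ii) is the information operator of HWZ, and their Proposition 1 gives sufficient conditions for the eigenvalue bound. The shift $a$ reflects the fact that the model identifies gene effects only up to a constant. Part (i) covers LAD and Huber's loss. Part (ii) covers strictly convex versions such as $\log\cosh t$.

**4.4. Relationship to earlier work** Equations of the form (8) and (9) come from the cavity method; see Mézard and Montanari (2009). Rigorous results are available in three main settings.

The first is sparse. If each $\Phi_i$ is a sum of terms in a few variables, (4) lives on a locally tree-like graph and can be studied by local weak convergence (Aldous and Steele 2004; Gamarnik 2004). In Theorem 1 each function may couple all $J$ variables, so no such graph is available.

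The second is dense. Exact asymptotics for robust and penalized regression with Gaussian designs were developed by El Karoui et al. (2013), Donoho and Montanari (2016), and Thrampoulidis, Abbasi and Hassibi (2018). Later work treats rotation invariant designs (Gerbelot, Abbara and Krzakala 2023) and delocalized designs that mimic them (Dudeja, Sen and Lu 2024). Spline bases with a few spots per knot fall outside these classes. Celentano (2021) showed that a symmetric convex penalty acts like a separable one in the Gaussian sequence model. Theorem 1 gives an analogous statement for functions that are symmetric only in distribution.

The third is linear, and it is the closest in its generality. Au et al. (2021) proved that independent permutation invariant matrices are asymptotically free over the diagonal, and Imbert (2026) obtained rates. Those results describe spectral distributions, and so correspond to quadratic $\Phi_i$. Theorem 1 is a nonlinear counterpart.

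The plan of following an algorithm while conditioning on what it has revealed is due, for Gaussian matrices, to Bolthausen (2014). Bayati and Montanari (2012) used it to analyze a convex estimator. The new steps here are Lemmas 2 and 3. They show that a computation exchanging few bits per gene can be coupled with any solution of (8), with no continuity assumption on its steps.

## 5. Discussion

For ridge-penalized robust fitting with a fixed number of arrays, Theorem 2 reduces the joint problem to separate problems for each array and for the gene effects. Beyond the randomness of the relabeling, the reduction uses only convexity and bounded influence.

The results have several limits. The error bound is too slow for numerical use, and we do not know where the true worst-case rate lies between $1/N$ and $1/\log N$. The approximation holds in mean square over genes, and does not give the law of every contrast. The cavity equations usually have no closed form, and we do not claim that iterating them converges. Finally, they involve the unobserved errors and gene effects. They describe the performance of an estimator under a given model, and turning them into confidence intervals would require further work.

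## 6. Appendix

We prove Proposition 1, three lemmas and Theorem 1, and then turn to the TW-SLM.

**Proof of Proposition 1.** All $g_i^s$, $\bar g_i^s$ and $\gamma_i^s$ have entries in $[-L,L]$. Hence $u^s$, $\bar u$ and $\zeta$ have entries in $[-R,R]$. For $\|u\|_\infty\le R$, the definition of $\Phi_i^*$ gives $H(u)\ge V+\lambda\|u-\zeta\|^2/2$. Taking $u=\widehat u$ proves the first inequality. It remains to bound $H(\bar u)$.

We claim that $\|W_s(\bar g_i^s-\gamma_i^s)\|_\infty\le sL$. If this holds for $s-1$, then the entries of $W_s\bar g_i^s-W_{s-1}\gamma_i^{s-1}$ lie in $[-2sL,2sL]$, and Step 3 moves them into $[-sL,sL]$. This proves the claim by induction. Also $\gamma_i^s-\gamma_i^{s-1}=2(L\sigma_i^s-\gamma_i^{s-1})/(s+1)$. Therefore
$$\|\bar g_i^s-\gamma_i^s\|_\infty\le\frac{2L}{s+1},\qquad\|\bar g_i^s-\gamma_i^{s-1}\|_\infty\le\frac{6L}{s+1}. \tag{11}$$

Let $\ell_s(u)=\langle\sum_ig_i^s,u\rangle+\lambda\|u\|^2/2$. The point $v^s=-\lambda^{-1}\sum_i\bar g_i^s$ minimizes $\sum_{r\le s}r\ell_r$. Induction on $M$ then gives
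$$\sum_{s\le M}s\ell_s(v^s)\le\sum_{s\le M}s\ell_s(v^M)=-W_M\frac\lambda2\|v^M\|^2.$$
On $\{\|u\|_\infty\le R\}$, the function $\ell_s$ is $2nL$-Lipschitz in $\|\cdot\|_1$. By (11), $\|u^s-v^s\|_\infty\le6R/(s+1)$. Hence $s\{\ell_s(u^s)-\ell_s(v^s)\}\le12\kappa J$.

Since $g_i^s\circ\pi_i$ is a subgradient, $H(u^s)=\ell_s(u^s)-\sum_i\Phi_i^*(g_i^s\circ\pi_i)$. Average over $s$ with weights $s/W_M$. The convexity of $H$ and $\Phi_i^*$ yields
$$H(\bar u)\le-\sum_i\Phi_i^*(\bar g_i^M\circ\pi_i)-\frac\lambda2\|v^M\|^2+\frac{24\kappa J}{M+1}.$$
Each $\Phi_i^*$ is $R$-Lipschitz in $\|\cdot\|_1$. By (11), replacing all $\bar g_i^M$ by $\gamma_i$ costs at most $2\kappa J/(M+1)$, and so does replacing $v^M$ by $\zeta$. ∎

In the single-array problem for array $i$, write $\mathbf h_l^{(i)}$ for the $n$-tuple with $i$th component $\widetilde h_{il}$ and other components $h_{kl}$.

**Lemma 1.** (i) *An optimal solution of (8) exists. If functions $\Phi_i^m$ satisfying the assumptions converge uniformly to $\Phi_i$, then any corresponding solutions have a subsequence converging to a solution for the $\Phi_i$, and the Bethe values converge along it.*

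(ii) *For every solution, $v_l^{(i)}=U(\mathbf h_l^{(i)})$, $\|U\|_\infty\le R$, and*
$$\mathcal B(\nu)=J^{-1}\sum_iE\,\Phi_i(v^{(i)})+\frac\lambda2E\|U\|^2. \tag{12}$$

(iii) *Suppose $\Phi_2,\dots,\Phi_n$ are differentiable and $\nu$ is a solution. Then there are functions $\psi_i(\mathbf h)\in\mathbb R^d$ with $\sum_i\psi_i=-\lambda U$ such that, almost surely, the matrix with rows $\psi_i(\mathbf h_l^{(i)})$ is a subgradient of $\Phi_i$ at $v^{(i)}$.*

**Proof.** In every minimization in Section 3.1, the nonquadratic part is $nL$-Lipschitz in each free entry. These entries may therefore be restricted to $[-R,R]$. It follows that the effective losses and the minima in (9) are jointly continuous in the $h_{kl}$ and, under uniform convergence, in the $\Phi_i$. Thus the right side of (8) is a weakly continuous map of a compact convex set into itself. The Schauder–Tychonoff theorem gives a fixed point. Compactness and continuity give the rest of (i).

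Minimizing (7) first over the rows other than $l$ shows that $v_l^{(i)}=U(\mathbf h_l^{(i)})$. The function $\widetilde h_{il}$ is independent of $(h_{kl})_{k\ne i}$. By (8), if $j$ is a uniform index, then $(c(j),\mathbf h_j^{(i)})$ has the law of $(c,\mathbf h)$. Hence
$$J^{-1}E\min H_i=J^{-1}E\,\Phi_i(v^{(i)})+E\Big\{\frac\lambda2\|U\|^2+\sum_{k\ne i}h_k(U)\Big\}.$$
Summing over $i$ gives (12).

For (iii), let $i\ge2$ and fix $t$. Freezing the other rows at their minimizing values gives a differentiable upper bound for $\widetilde h_{il}$ that is exact at $t$. The convex function $\widetilde h_{il}$ is therefore differentiable, and $\nabla\widetilde h_{il}(v_l^{(i)})$ is row $l$ of $\nabla\Phi_i(v^{(i)})$. By (8), $h_i$ is almost surely differentiable. Put $\psi_i=\nabla h_i(U)$ for $i\ge2$, and $\psi_1=-\lambda U-\sum_{i\ge2}\psi_i$. The assertion for $i=1$ is the optimality condition for $v^{(1)}$ in (7). ∎

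We now regard the algorithm as an exchange of bits. Order the $T=ndM$ columns of the matrices $\sigma_i^s$ by sweep, then array, then coordinate, and call them rounds. The array that produces round $r$ is its *owner* $o(r)$. Gene $j$ receives a word $a_j=(a_{1j},\dots,a_{Tj})\in\{\pm1\}^T$. The outputs at gene $j$ are fixed functions of its word, which we write as $\bar u(a_j)$, $\gamma_i(a_j)$ and $\zeta(a_j)$. These functions are defined for all words, and their entries are bounded by $R$, $L$ and $R$ respectively.

The *record* of array $i$ is the $T\times J$ matrix $A^{(i)}$ with entries $A^{(i)}_{rl}=a_{r,\pi_i(l)}$. For such a matrix, $A_r$ is row $r$, $A_{<r}$ consists of the earlier rows, and $A_{\cdot l}$ is column $l$. The next two lemmas use only one property of the algorithm:
$$\text{if } i=o(r),\text{ then }A_r^{(i)}\text{ is a fixed function of }A^{(i)}_{<r}. \tag{13}$$

Let $\mathbf q$ consist of the empirical law of the pairs $(c(j),a_j)$, together with the indicator of some event determined by the permutations. The event will be chosen later. All records have this same empirical law. Let $\mathbf q_r(\cdot\mid c,w)$ be the conditional law, under it, of bit $r$ given stratum $c$ and earlier bits $w$. It is chosen arbitrarily where undefined. Put
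$$\Lambda=2^TJ\log(N+1)/N.$$

**Lemma 2.** *Suppose $\log N\ge1$ and $i\ne o(r)$. Let $\mu_{ir}$ be the conditional law of $A_r^{(i)}$ given $(\mathbf q,A_{<r}^{(i)})$, and let $\mu'_{ir}=\bigotimes_l\mathbf q_r(\cdot\mid c(l),A^{(i)}_{<r,l})$. Then $E\,\mathrm{KL}(\mu_{ir}\|\mu'_{ir})\le4\Lambda$.*

**Proof.** Write Ent for Shannon entropy. By concavity and $G\le J/N$,
$$2^T\sum_c\log(|I_c|+1)\le2^TG\log(1+J/G)\le\Lambda. \tag{14}$$
The empirical law is determined by $2^T$ counts in each stratum. Hence $\mathrm{Ent}(\mathbf q)\le\Lambda+\log2$.

Let $\mathcal F$ consist of the first $r$ bits of every gene, the first $r-1$ rows of every record, and row $r$ of the owner's record. Fix an attainable value of $\mathcal F$. By (13) and induction over the rounds, this value occurs if and only if $a_{r',\pi_k(l)}=A^{(k)}_{r'l}$ for all the specified entries. These constraints concern each $\pi_k$ separately.

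Under $\mathbb U$ and given $\mathcal F$, the permutation $\pi_i$ is therefore uniform among those that map each cell $\{l:c(l)=c,\ A^{(i)}_{<r,l}=w\}$ onto the corresponding cell of genes. So $A_r^{(i)}$ is uniform on the set $\mathcal A$ of sign vectors whose proportions in each cell are $\mathbf q_r(\cdot\mid c,w)$. These proportions are determined by $\mathcal F$.

Put $Z=-\log\mu'_{ir}(A_r^{(i)})$. Apply the inequality
$$\binom mk\Big(\frac km\Big)^k\Big(1-\frac km\Big)^{m-k}\ge\frac1{m+1}$$
in each cell. With (14), it gives $\log|\mathcal A|\ge Z-\Lambda$.

Now return to the actual law of the permutations. By (6), data processing and the chain rule, $\mathrm{Ent}(A_r^{(i)}\mid\mathcal F)\ge E\log|\mathcal A|-J/N$. Consequently,
$$\mathrm{Ent}(A_r^{(i)}\mid\mathbf q,A^{(i)}_{<r})\ge\mathrm{Ent}(A_r^{(i)}\mid\mathcal F)-\mathrm{Ent}(\mathbf q)\ge EZ-2\Lambda-\log2-J/N.$$
The expected relative entropy in the lemma equals $EZ$ minus the left side. Both $\log2$ and $J/N$ are at most $\Lambda$. ∎

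We shall use the transportation inequality of Marton (1996). If $\mu'$ is a product law on $\{\pm1\}^J$ and $\mu$ is any law, they have a coupling in which the expected fraction of differing coordinates is at most $\{\mathrm{KL}(\mu\|\mu')/J\}^{1/2}$.

From here to the end of the proof of Theorem 1, $j$ is a uniform index independent of everything else.

**Lemma 3.** *Let $\nu$ solve (8), and suppose $\log N\ge1$. For each $i$ there is a joint law $\mathbb P_i$ of $\mathbf q$, functions $(h_{kl})_{k\ne i,\,l\le J}$, and $T\times J$ sign matrices $A$ and $A^*$, with these properties:*

(a) *given $\mathbf q$, the $h_{kl}$ are independent with laws $\nu_{k,c(l)}$;*

(b) *$(\mathbf q,A)$ has the law of $(\mathbf q,A^{(i)})$;*

(c) *the law of $(\mathbf q,c(j),A^*_{\cdot j},\mathbf h_j^{(i)})$ is the same for all $i$;*

(d) *$\mathbb P_i(A_{\cdot j}\ne A^*_{\cdot j})\le\delta$, where $\delta=3^T(\Lambda/J)^{1/2}$.*

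**Proof.** Fix a value of $\mathbf q$. We construct the conditional laws given this value and average at the end. Start from functions as in (a), and add the rows of $A$ and $A^*$ one at a time, for all $i$ together.

After $r$ rounds we maintain a law $p$ on pairs $(c,w)$, where $w$ is a word of length $r$, and laws $\nu_{kc}^w$ on $\mathcal H$. They do not depend on $i$, and under every $\mathbb P_i$ the following hold.

(A) Given $(A_{\le r},A^*_{\le r})$, the $h_{kl}$ are independent, and $h_{kl}$ has law $\nu_{kc}^w$ with $(c,w)=(c(l),A^*_{\le r,l})$.

(B) The pair $(c(j),A^*_{\le r,j})$ has law $p$. Given that it equals $(c,w)$, the function $\widetilde h_{ij}$ has law $\nu_{ic}^w$.

For $r=0$, (A) is (a) and (B) is (8). Since $\widetilde h_{il}$ does not involve the functions at position $l$, (A) and (B) imply

(C) Given $(c(j),A^*_{\le r,j})=(c,w)$, the tuple $\mathbf h_j^{(i)}$ has law $\bigotimes_k\nu_{kc}^w$.

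For $r=T$, (B) and (C) give (c). Suppose now that $r-1$ rounds have been built, and let $o=o(r)$.

*The owner.* Under $\mathbb P_o$, define $A_r$ by (13) and put $A_r^*=A_r$. For $k\ne o$ and $e=\pm1$, set $\nu_{kc}^{we}=\nu_{kc}^w$. Extend $p$ to words of length $r$, and define $\nu_{oc}^{we}$, so that (B) holds under $\mathbb P_o$. Property (A) persists, because the new rows are functions of the old ones.

Let $\Gamma(\cdot\mid c,w,h)$ be the conditional law, under $\mathbb P_o$, of $A^*_{rj}$ given $(c(j),A^*_{<r,j},\widetilde h_{oj})=(c,w,h)$. Thus, if $h\sim\nu_{oc}^w$ and $e\sim\Gamma(\cdot\mid c,w,h)$, then $e$ has law $p(\cdot\mid c,w)$, and $h$ given $e$ has law $\nu_{oc}^{we}$.

*The other arrays.* Let $i\ne o$. Given everything built so far under $\mathbb P_i$, draw the $A^*_{rl}$ independently from $\Gamma(\cdot\mid c(l),A^*_{<r,l},h_{ol})$. By (A), the conditional law of $A_r^*$ given $(A_{<r},A^*_{<r})$ is the product
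$$\mu''=\bigotimes_lp(\cdot\mid c(l),A^*_{<r,l}).$$
Given $A_r^*$ as well, the $h_{kl}$ are independent with the updated laws. By (C) at the previous round, $h_{oj}$ and $\widetilde h_{ij}$ are independent given $(c(j),A^*_{<r,j})$. The same is then true of $A^*_{rj}$ and $\widetilde h_{ij}$, which proves (B).

Next, given $(A_{<r},A^*_{<r})$, couple $\mu_{ir}$ with $\mu'_{ir}$ by Marton's inequality, both being evaluated at $A_{<r}$. Couple the product laws $\mu'_{ir}$ and $\mu''$ optimally in each coordinate. Composing the two gives a coupling of $\mu_{ir}$ and $\mu''$. Draw $A_r$ given $A_r^*$ from this coupling, with fresh randomness. This step uses only $(A_{<r},A^*_{\le r})$, so (A) holds. Given $(A_{<r},A^*_{<r})$, the row $A_r$ has law $\mu_{ir}$, which depends only on $A_{<r}$. Hence (b) holds at the end.

*The discrepancy.* Let $\delta_{ir}=\mathbb P_i(A_{\le r,j}\ne A^*_{\le r,j}\mid\mathbf q)$. For the owner, $\delta_{or}=\delta_{o,r-1}$. For $i\ne o$,
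$$\delta_{ir}\le\delta_{i,r-1}+\eta_{ir}+\sum_{c,w}p(c,w)\,\big|p(1\mid c,w)-\mathbf q_r(1\mid c,w)\big|, \tag{15}$$
where $\eta_{ir}$ is the conditional mean, given $\mathbf q$, of $\{\mathrm{KL}(\mu_{ir}\|\mu'_{ir})/J\}^{1/2}$.

Under $\mathbb P_o$, the pair $(c(j),A_{\le r,j})$ has exactly the empirical law recorded in $\mathbf q$, restricted to $r$ bits. This law is therefore within total variation distance $\delta_{o,r-1}$ of $p$, and the same bound holds for the restrictions to $r-1$ bits. The sum in (15) is the total variation distance between $p$ and the law that uses $p$ for the first $r-1$ bits and $\mathbf q_r$ for the last. By the triangle inequality, it is at most $2\delta_{o,r-1}$.

Now average over $\mathbf q$. Lemma 2 and Jensen's inequality give $E\eta_{ir}\le2(\Lambda/J)^{1/2}$. So $\bar\delta_r=\max_iE\delta_{ir}$ satisfies $\bar\delta_0=0$ and $\bar\delta_r\le3\bar\delta_{r-1}+2(\Lambda/J)^{1/2}$. This gives (d). ∎

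**Proof of Theorem 1.** Take $M=\lfloor\log N/(6nd)\rfloor\ge1$. Then $T\le(\log N)/6$. Since $3\sqrt2<e^{3/2}$, we have $\delta\le N^{-1/4}\{\log(N+1)\}^{1/2}$. Hence
$$\epsilon_0:=\frac{28}{M+1}+3\delta\le\frac{C'nd}{\log N}$$
with $C'$ universal.

Let $\nu$ be any solution. Apply Lemma 3, including in $\mathbf q$ the indicator of $\{\min H>J\mathcal B(\nu)\}$. Let $(\mathbf q,c,w,\mathbf h)$ have the common law in (c), and put $U=U(\mathbf h)$. By (a), formula (12) also holds conditionally on $\mathbf q$.

*Lower bound on the Bethe value.* Under $\mathbb P_i$, let $\gamma_i(A)$ be the matrix with rows $\gamma_i(A_{\cdot l})$, and similarly for $\bar u(A)$ and $\zeta(A)$. By the definition of $\Phi_i^*$,
$$\Phi_i(v^{(i)})\ge\sum_l\langle\gamma_i(A_{\cdot l}),U(\mathbf h_l^{(i)})\rangle-\Phi_i^*(\gamma_i(A)).$$
Divide by $J$ and take expectations given $\mathbf q$. Replacing $A$ by $A^*$ in the sum costs at most $2dLR\,\delta_{iT}$. Sum over $i$, using (b), (c), (12) and the identity
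$$\Big\langle\sum_i\gamma_i(w),U\Big\rangle+\frac\lambda2\|U\|^2=\frac\lambda2\|U-\zeta(w)\|^2-\frac\lambda2\|\zeta(w)\|^2.$$
Replacing $w$ by a column of the true record in the last term costs at most $\kappa\delta_{1T}/2$. That term and the terms $\Phi_i^*$ together then give $E[V\mid\mathbf q]/J$. By Proposition 1,
$$\mathcal B(\nu)\ge J^{-1}E[\min H\mid\mathbf q]+\frac\lambda2E\big[\|U-\zeta(w)\|^2\mid\mathbf q\big]-\Delta(\mathbf q), \tag{16}$$
where $\Delta\ge0$ and $E\Delta\le\kappa\epsilon_0$.

*Upper bound on the Bethe value.* Suppose first that all but at most one of the $\Phi_i$ are differentiable. By Lemma 1(iii), under $\mathbb P_i$,
$$\Phi_i(\bar u(A))\ge\Phi_i(v^{(i)})+\sum_l\big\langle\psi_i(\mathbf h_l^{(i)}),\ \bar u(A_{\cdot l})-U(\mathbf h_l^{(i)})\big\rangle.$$
The subgradients have entries in $[-L,L]$, so the same replacements have the same costs. Sum over $i$ and use $\sum_i\psi_i=-\lambda U$ and (12). This gives
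$$J^{-1}EH(\bar u)\ge\mathcal B(\nu)+\frac\lambda2E\|\bar u(w)-U\|^2-3\kappa\delta.$$
By Proposition 1, every solution therefore satisfies
$$\mathcal B(\nu)\le J^{-1}E\min H+\kappa\epsilon_0. \tag{17}$$

For general $\Phi_i$, convolve with Gaussian densities whose variances tend to zero. This preserves convexity and (5), and gives smooth functions converging uniformly. By Lemma 1(i), (17) holds for some solution of the original equations. It then holds for every optimal solution.

*The three assertions.* Let $\nu$ be optimal, and put $X=J^{-1}\min H-\mathcal B^*$. The event $\{X>0\}$ is determined by $\mathbf q$, so (16) gives $EX_+\le\kappa\epsilon_0$. By (17), $-EX\le\kappa\epsilon_0$. Thus $E|X|\le3\kappa\epsilon_0$, which is (i).

Together, (16) and (17) give $E\|U-\zeta(w)\|^2\le4dR^2\epsilon_0$. By (d), under $\mathbb P_i$,
$$J^{-1}E\|v^{(i)}-\zeta(A)\|^2\le4dR^2(\epsilon_0+\delta). \tag{18}$$
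Proposition 1 gives $J^{-1}\|\widehat u\circ\pi_i-\zeta(A^{(i)})\|^2\le2dR^2\epsilon_0$. By (b), we can couple $\mathbb P_i$ with the permutations so that $A=A^{(i)}$. Then (ii) holds with bound $15dR^2\epsilon_0$.

Given $\mathbf q$ and $c(j)=c$, the variable $v_j^{(i)}$ has law $F_c$, and $\zeta(A_{\cdot j})$ has the empirical law of the rows of $\zeta$ in $I_c$. Thus (18) bounds the weighted mean squared $\mathcal W_2$ distance between these laws. Combining this with the bound on $\|\widehat u-\zeta\|$ proves (iii).

*Optimality in the differentiable case.* Replace each $\Phi_i$ by a sum of $m$ copies on disjoint sets of variables, merge corresponding strata, and use permutations with law $\mathbb U$. Equations (8) and (9) are unchanged, while $N=mJ/G$. Apply (17) to an arbitrary solution $\nu$ and (16) to an optimal one. This gives $\mathcal B(\nu)-\mathcal B^*\le2\kappa\epsilon_0$, and $\epsilon_0\to0$ as $m\to\infty$. ∎

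**Proof of Proposition 2.** In case (i), the conditional law of the permutations is $\mathbb U$, so $N=J/G\to\infty$.

In case (ii), let $P$ be the law of the $n$ spots of one gene, and let $P^\otimes$ be the product of its marginals. Take increasing finite partitions of $\mathbb R^2$ that generate the Borel sets. Refine them so slowly that the number of product cells $C\subset(\mathbb R^2)^n$ is $o(J)$. Let the strata be the nonempty groups of genes falling in the same product cell. Define $P'=\sum_CP(C)P^\otimes(\cdot\mid C)$. Then
$$\mathrm{KL}(P\|P')=\mathrm{KL}(P\|P^\otimes)-\sum_CP(C)\log\frac{P(C)}{P^\otimes(C)}\to0,$$
because relative entropy is the limit of its values along increasing generating partitions.

If the genes were i.i.d. with law $P'$, the arrays would be independent and exchangeable within strata, given the partition. The conditional law of the permutations would then be $\mathbb U$. By data processing and the chain rule, the conditional relative entropy in (6) has expectation at most $J\,\mathrm{KL}(P\|P')=o(J)$. Markov's inequality gives Condition I. ∎

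**Proof of Theorem 2.** Condition on $\mathcal D$. By Condition II, $\Phi_0,\dots,\Phi_n$ satisfy (5) with $L$ independent of $J$. Let $\pi_0$ be an independent uniform stratum-preserving permutation. The tuple $(\pi_0,\pi_0\circ\pi_1,\dots,\pi_0\circ\pi_n)$ has the same relative entropy from its uniform law as $(\pi_1,\dots,\pi_n)$ has from $\mathbb U$.

Apply Theorem 1 to these $n+1$ functions and permutations. By (3), the minimum is $\inf D$, and the minimizer satisfies $\widehat u\circ\pi_0=\widehat\beta-\beta$. Comparing (7) with (10) gives $v^{(0)}=\beta^*-\beta$. The first two assertions follow from Theorem 1(i) and (ii).

For the curve, let $\phi(v)$ attain the infimum in (2). The criterion there is $\mu$-strongly convex in $\phi$, and it changes by at most $L\|v-v'\|_1$ when $v$ is replaced by $v'$. Adding the two strong convexity inequalities gives
$$\mu\|\phi(v)-\phi(v')\|^2\le2L\|v-v'\|_1\le2L(Jd)^{1/2}\|v-v'\|.$$
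Take $v=(\widehat\beta-\beta)\circ\pi_i$ and $v'=v^{(i)}$, and apply Theorem 1(ii). ∎

**Proof of Theorem 3.** Let $(\widehat\beta,\widehat\phi)$ minimize (1) with the choices of Section 4.3. Projecting a point $b$ outside the cube onto the cube strictly decreases (1). So $\widehat\beta$ lies in the cube, and
$$\widetilde D\le\inf D\le\widetilde D+\lambda dC_0^2J/2. \tag{19}$$
Repeat the proof of Theorem 2 with this $\lambda$. The conditional error bounds are of order $1/(\lambda\log N)$ for $J^{-1}\inf D-\mathcal B^*$ and $1/(\lambda^2\log N)$ for $J^{-1}\|\widehat\beta-\beta^*\|^2$. Both tend to zero in probability, as does $\lambda$. This proves (i).

For (ii), let $\widehat r_{ij}$ and $\widetilde r_{ij}$ be the residuals of the two fits. Their midpoint is feasible for the unpenalized problem, so (19) gives
$$\sum_{i,j}\Big\{\rho(\widehat r_{ij})+\rho(\widetilde r_{ij})-2\rho\Big(\frac{\widehat r_{ij}+\widetilde r_{ij}}2\Big)\Big\}\le\lambda dC_0^2J/2.$$
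Every summand is nonnegative, and the fitted values are bounded. By strict convexity, for all $K,\eta>0$ the summand has a positive lower bound when $|y_{ij}|\le K$ and $|\widehat r_{ij}-\widetilde r_{ij}|\ge\eta$. Tightness then shows that the fraction of pairs with $|\widehat r_{ij}-\widetilde r_{ij}|\ge\eta$ tends to zero in probability. These differences are bounded, so $J^{-1}\sum_i\|\widehat r_i-\widetilde r_i\|^2\to0$ in probability.

Since $\widehat\phi_i-\widetilde\phi_i\in S_i$,
$$\sum_i\|(I_J-Q_i)(\widehat\beta-\widetilde\beta)z_i\|^2\le\sum_i\|\widehat r_i-\widetilde r_i\|^2=o_P(J).$$
The left side is unchanged when the columns of $\widehat\beta-\widetilde\beta$ are centered. The eigenvalue assumption shows that the centered difference has squared norm $o_P(J)$. Combining this with $\|\widehat\beta-\beta^*\|^2=o_P(J)$ proves (ii). ∎
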